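# Noisy populations can be recovered in polynomial time from roughly known noise rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy population recovery asks for a distribution on $k$ strings of $n$ bits, given samples whose bits have been flipped at random. The known polynomial-time algorithm requires the flip rates, and the known algorithm for unknown rates takes quasi-polynomial time. We determine how accurately the rates must be known. Suppose that each rate is given to within $\delta$, the target error is $\epsilon\ge n^{-O(1)}$, and $k=n^{\Theta(1)}$. Once $\epsilon/\delta$ exceeds a polylogarithm, we recover the population in time $n^{O(1+\log n/\log(\epsilon/\delta))}$. This is polynomial when $\delta\le\epsilon n^{-c}$ for any fixed $c>0$. A lower bound with the same order of exponent holds for statistical query algorithms, and for all algorithms when $\epsilon$ is polynomially small.

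## 1 Introduction

We study the recovery of a sparse distribution from noisy samples. A string $X\in\{0,1\}^n$ is drawn from a distribution $\pi$ with at most $k$ atoms. Each bit $X_i$ is flipped independently with probability $\eta_i$, and only the resulting string $Y$ is observed. From independent copies of $Y$, the learner must find $\hat\pi$ with

$$\mathrm{TV}(\hat\pi,\pi)\le\epsilon .$$

This is noisy population recovery (Dvir et al., 2012; Wigderson & Yehudayoff, 2012).

When the rates are known and bounded away from $1/2$, De et al. (2016) solve the problem in time polynomial in $N\triangleq nk/\epsilon$. Lovett & Zhang (2017) estimate the model without knowing the rates, but in quasi-polynomial time. These results leave open how much knowledge of the rates polynomial time requires.

A coupling argument shows that the first algorithm tolerates an error $N^{-C}$ in each rate, where $C$ exceeds the exponent of its sample size. At that precision, the whole sample is unlikely to contain a single unmodelled flip. At precision $n^{-0.01}$, every observation may contain $n^{0.99}$ of them.

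We make two contributions.

- We give an algorithm that recovers $\pi$ in polynomial time when the rates are known to within $\epsilon N^{-c}$, for any fixed $c>0$. It assumes no separation between the strings and no lower bound on their weights.
- We prove lower bounds that match its exponent up to a constant factor when $k$ is polynomial in $n$. The exponent is governed by the ratio of the target error to the uncertainty in the rates.

Related work, and the sources of the techniques we use, are discussed in Appendix A.

## 2 Complexity of recovery with approximate noise rates

Fix $\mu\in(0,1)$. All hidden constants may depend on $\mu$. A rate vector $u$ is *admissible* if $0\le u_i\le(1-\mu)/2$ for all $i$. Let $T_u$ be the channel that flips bit $i$ with probability $u_i$. We also regard it as an invertible linear map on signed measures.

The samples have law $P=T_\eta\pi$, with $\eta$ admissible. The learner is given $\mu,n,k,\epsilon,\delta$ and a nonnegative vector $a$ such that

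$$a_i\le\eta_i\le a_i+\delta\qquad\text{for all } i. \tag{1}$$

*Recovery* means finding $\hat\pi$ with $\mathrm{TV}(\hat\pi,\pi)\le\epsilon<1$, with probability at least $2/3$. We write $\rho\triangleq\epsilon/\delta$.

A statistical query (SQ) algorithm (Kearns, 1998) sees $P$ only through the expectations of $[-1,1]$-valued functions of its choice, each perturbed adversarially by at most $\zeta$. If it makes $q$ queries, its *cost* is $q/\zeta^2$. The following theorem, deduced in Appendix C, summarizes our results.

**Theorem 2.1 (Precision needed for polynomial time).** *Let $k=n^{\Theta(1)}$ and $n^{-O(1)}\le\epsilon\le1/12$. Recovery has polynomial complexity if and only if $\rho\ge n^{\Omega(1)}$. For $(\ln N)^{10}\le\rho\le n^{o(1)}$, its complexity is*

$$n^{\Theta(\log n/\log\rho)}.$$

*The upper bounds are on running time. The lower bounds are on the cost of SQ algorithms and, when $\epsilon\le n^{-\Omega(1)}$, on the sample size of all algorithms.*

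### 2.1 The tractable case

The upper bound needs no relation between $n$, $k$ and $\epsilon$. It is proved in Appendix B.

**Theorem 2.2 (Recovery).** *If $N\ge N_0(\mu)$ and $\rho\ge(\ln N)^{10}$, then recovery is possible in time $N^{O(1+\log N/\log\rho)}$. The output has at most $k$ atoms. The algorithm also returns rates $\hat\eta$ with $\|\hat\eta-\eta\|_1\le\epsilon$.*

The total uncertainty in the rates thus falls from $n\delta$, which may be nearly $n$, to $\epsilon$.

The difficulty is that a rare value of $Y_i$ may come either from the channel or from rare strings of the population. We resolve this by conditioning on an event under which almost every coordinate of $X$ is almost constant. The remaining variation is then noise. We cannot recognize the right event, so we try all events of a suitable form and obtain many candidate rate vectors. An eigenvalue test chooses among them: removing too much noise from many coordinates makes a moment matrix indefinite.

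The errors that remain are still too large for a coupling argument, and deconvolution yields a signed measure. We estimate its atoms by a thresholded inclusion–exclusion formula.

### 2.2 The intractable cases

For the lower bounds, proved in Appendix C, we let a sparse population imitate the channel on about $\rho$ hidden coordinates.

**Theorem 2.3 (Lower bounds).** *Let $\delta\le\epsilon\le1/12$ and $\delta\le(1-\mu)/2$. Put $m=\lceil5\rho\rceil$ and $t=\lfloor\ln k/\ln(m+1)\rfloor$, and assume $m\le n$ and $t\ge1$.*

*(a) Every recovery algorithm uses at least $\frac13(12\epsilon)^{-(t+1)}$ samples.*

*(b) Every SQ recovery algorithm has cost at least $\frac13(n/m)^{t+1}$.*

*(c) If $m\le\log_2k$, recovery is impossible with any number of samples.*

By (c), a logarithmic lower bound on $\rho$ cannot be avoided in Theorem 2.2.

## 3 Discussion

Polynomial-time recovery needs only rough knowledge of the noise rates: it is enough that their uncertainty is smaller than the target error by some polynomial factor. In the sense of Theorem 2.1, such a factor is also necessary.

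Three gaps remain. We do not determine the exponent when $\rho$ lies between $\log k$ and $(\ln N)^{10}$. The upper bound has $\log N$ where the lower bounds have $\log k$, which matters when $k=N^{o(1)}$. Finally, for constant $\epsilon$ the matching lower bound is proved only for SQ algorithms.

## A Related work

**Recovery with known rates** was achieved with a dependence $k^{O(\log k)}$ on the support size by Wigderson & Yehudayoff (2012). This was improved to $k^{O(\log\log k)}$ by Lovett & Zhang (2015) and to $k^{O(1)}$ by De et al. (2016). De et al. (2017) and Polyanskiy et al. (2017) treat distributions with unrestricted support.

**Unknown rates** are the subject of Lovett & Zhang (2017), which together with De et al. (2016) is the closest earlier work. They do not assume (1). We use that assumption to obtain polynomial time and to single out the true population. Constructions that give two explanations of the same data, by moving randomness between the signal and the channel, appear in Goldman & Sloan (1995) for attribute noise and in Bakshi & Maity (2023) for label noise. Theorem 2.3(c) is of this kind.

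**Techniques** from earlier work enter our proofs as follows.

- The algorithm of De et al. (2016) is a subroutine, applied to small sets of coordinates.
- Listing the heavy strings first follows Batman et al. (2013), and conditioning on rare coordinates is related to the partial identification of Wigderson & Yehudayoff (2012).
- Filtering out distant strings and estimating filtered moments are due to Lovett & Zhang (2015). De et al. (2016) combine them with an attenuated Möbius inversion. Section B.5 follows that plan, using approximate inclusion–exclusion (Linial & Nisan, 1990).
- The dimension count in Lemma B.6 is the one used for limited independence by Alon et al. (1986).
- Hiding a moment-matching distribution in a product measure is a standard route to SQ lower bounds; see Chen & Moitra (2019).

## B Proof of Theorem 2.2

Recall the claim: *if $N\ge N_0(\mu)$ and $\rho\ge(\ln N)^{10}$, then $\pi$ and $\eta$ can be recovered to error $\epsilon$ in time $N^{O(1+\log N/\log\rho)}$.* The three published results we use are stated in Appendix D.

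By enlarging $\delta$, we may assume $\rho\le N$. Then $N^{-2}\le\delta\le1/\rho$. For a constant $A=A(\mu)\ge16$, fixed in Section B.5, define

$$D=\frac{\ln N}{\ln\rho},\qquad H=\delta^{-D},\qquad w=H^{-A},\qquad \Lambda=\ln\frac1w,\qquad r=\Big\lceil\frac{100\Lambda}{\mu^3}\Big\rceil .$$

Hidden constants may depend on $A$ unless stated otherwise, and $o(\cdot)$ refers to $N\to\infty$. We have

$$\max\{N,1/\delta\}\le H\le N^{2D},\qquad \Lambda=AD\ln(1/\delta)=o(\ln^2N),\qquad 1\le D=o(\ln N).$$

Our time budget is $N^{O(D)}$. The algorithm makes $N^{O(D)}$ estimates, each from fresh samples. By repetition and medians, all of them meet their stated accuracy with probability $0.99$, and we assume that they do.

Call $x$ *heavy* if $\pi(x)\ge w$. The other strings have total mass at most $kw$. We write $\mathrm{dist}$ for Hamming distance, and $T_uz$ for the law of a noisy copy of the string $z$.

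### B.1 Listing the heavy strings

Let $e_i=(\eta_i-a_i)/(1-2a_i)\in[0,\delta/\mu]$ and $Z\sim T_e\pi$. Then $P$ is the law of $Z$ passed through the known channel $T_a$. With $C_0$ from Fact D.1, put $\beta=(\delta/\mu)^{1/(C_0+2)}$, so that $1/H\le\beta=o(1)$.

**Lemma B.1.** *If $|S|\le8\Lambda/\beta$, then $\Pr(Z_S=s)$ can be estimated within $\beta w^2/100$, with probability $0.8$, in time $H^{O(1)}$.*

*Proof.* Let $F$ be the number of coordinates of $S$ flipped by $T_e$. Markov's inequality applied to $\beta^{-(C_0+1)F}$ gives

$$\Pr(F>h)\le\beta^{(C_0+1)h}e^{\beta|S|}\le\beta^{(C_0+1)h}w^{-8}.$$

Given $F\le h$, the law of $Z_S$ has at most $k\beta^{-h}(1+\beta)^{|S|}\le k\beta^{-h}w^{-8}$ atoms. Fact D.1 estimates an atom of this conditional law within $\beta w^2/200$ from $H^{O(1)}\beta^{-C_0h}$ samples.

The probability that any of that many actual samples has $F>h$ is at most $H^{O(1)}\beta^h$. We can therefore choose $h$ with $\beta^{-h}=H^{O(1)}$ so that this probability is at most $0.1$ and $\Pr(F>h)\le\beta w^2/200$. Run the algorithm on the actual samples, stopping it at its time bound. ∎

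**Lemma B.2.** *In time $N^{O(D)}$ we can compute a list $L$ containing every heavy string.*

*Proof.* We grow a tree of subcubes, starting from $\{0,1\}^n$. Write $q(Q)=\Pr(Z\in Q)$. A node is kept if its estimated mass is at least $w^2/2$. Thus kept nodes have $q\ge w^2/4$, and nodes with $q\ge w^2$ are kept. At a kept node, Lemma B.1 gives the conditional law of each free coordinate within $\beta/2$. There are two cases.

- *Split.* If some free coordinate takes both values with estimated conditional probability at least $\beta$, choose one such coordinate and create the two children that fix it.
- *Jump.* Otherwise, let $c\in Q$ be a string such that, for each free $i$, the event $Z_i\ne c_i$ has estimated conditional probability below $\beta$. Add $c$ to $L$, and create the child $Q\cap\{z_i\ne c_i\}$ for each free $i$.

Every child has at most $1-\beta/2$ times the mass of its parent, and a jump child has at most $2\beta$ times that mass. Hence kept nodes have depth at most $6\Lambda/\beta$, so Lemma B.1 always applies. The number $g(Q)$ of jumps on the path to a kept node is at most $\ln(4/w^2)/\ln(1/(2\beta))=O(D)$.

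The sum of $q(Q)n^{-g(Q)}$ over the children of a node is at most its value at that node. So each level has at most $4w^{-2}n^{O(D)}$ kept nodes, which gives the time bound.

Now let $x$ be heavy, and let $Q\ni x$ be a node of depth $h$. Since $\delta/\mu\le\beta/4$,

$$q(Q)\ge w(1-\delta/\mu)^h\ge w(1-\beta/2)^{h/2}\ge w\sqrt{q(Q)} .$$

Thus $q(Q)\ge w^2$, and $Q$ is kept. Either $x$ is listed at $Q$ or some child of $Q$ contains $x$. The tree is finite, so $x$ is listed. ∎

### B.2 Decoding to a nearby centre

The list is too long for a useful union bound, so we thin it.

**Lemma B.3.** *In time $N^{O(D)}$ we can compute $\mathcal C\subseteq L$, with $|\mathcal C|\le w^{-2}$, such that every heavy string is within distance $6\Lambda/\mu^2$ of $\mathcal C$.*

*Proof.* Let $\Phi(\mathcal C)=\mathbb E\min_{c\in\mathcal C}\mathrm{dist}(Y,c)\in[0,n]$, and start from any one string of $L$. For each $x\in L$, estimate within $w/8$ the decrease in $\Phi$ caused by adding $x$. Add one string whose estimate is at least $w/4$, and repeat until there is none. At the end $|\mathcal C|\le1+8n/w\le w^{-2}$, and every possible decrease is below $w/2$.

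Suppose a heavy $x$ is farther than $6\Lambda/\mu^2$ from $\mathcal C$. Given $X=x$, the difference $\mathrm{dist}(Y,c)-\mathrm{dist}(Y,x)$ is a sum of $\mathrm{dist}(c,x)$ independent signs, each with mean at least $\mu$. By Hoeffding's inequality, it is nonpositive with probability at most $w^3$. So with probability at least $1/2$, the string $x$ is strictly closer to $Y$ than every centre. Adding $x$ would decrease $\Phi$ by at least $w/2$, a contradiction. ∎

For $U\subseteq[n]$, let $\hat c_U(y)$ be the centre nearest to $y$ on the coordinates $U$, with ties broken in a fixed order.

**Lemma B.4.** *Let $z$ be within distance $7\Lambda/\mu^2$ of $\mathcal C$. Suppose every centre farther than $r$ from $z$ differs from $z$ on at least $r/4$ coordinates of $U$. Then for admissible $u$ and $Y\sim T_uz$,*

$$\Pr\big(\mathrm{dist}(\hat c_U(Y),z)>r\big)\le w .$$

*Proof.* If such a far centre $c$ is selected, then $\mathrm{dist}(Y_U,c_U)-\mathrm{dist}(Y_U,z_U)\le7\Lambda/\mu^2$. The left side is a sum of $h\ge r/4$ independent signs with means at least $\mu$, and $7\Lambda/\mu^2\le\mu h/2$. The event therefore has probability at most $e^{-\mu^2h/8}\le w^3$. Sum over $\mathcal C$. ∎

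### B.3 Candidates for the rates

Let $\mathcal B$ be the box of admissible vectors $u$ with $a_i\le u_i\le a_i+\delta$. Put $\theta_0=N^{-4}$ and $\kappa=\rho^{1/10}$, and define $\alpha\in(0,1/10]$ by $\delta^{-\alpha}=\kappa$. Note that $N^{1/\alpha}=H^{10}$. Call $u\in\mathcal B$ *good* if

$$\#\{i:|u_i-\eta_i|>\theta\}\le4r\theta^{-\alpha}\qquad\text{for all }\theta\ge\theta_0 .$$

**Lemma B.5.** *In time $N^{O(D)}$ we can compute a subset of $\mathcal B$ that contains a good vector with probability $1-o(1)$.*

*Proof.* Assign each coordinate independently and uniformly to one of two sets $U,V$. Two strings at distance more than $r$ differ on fewer than $r/4$ coordinates of a given set with probability at most $e^{-r/8}\le w^{12}$. So with probability $1-o(1)$, Lemma B.4 applies to every heavy string on both sets. We use $U$ to estimate the rates on $V$.

*Localizing.* We have $\Pr(\mathrm{dist}(\hat c_U(Y),X)>r)\le2kw$. The centres for which this probability, conditional on their being selected, exceeds $4kw$ are selected with total probability at most $1/2$. The centres selected with probability below $w^2/4$ account for at most $1/4$. Hence there is a centre $c$ such that the event $E=\{\hat c_U(Y)=c\}$ satisfies

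$$\Pr(E)\ge w^2/4,\qquad\Pr(\mathrm{dist}(X,c)>r\mid E)\le4kw .$$

Let $\nu$ be the law of $X$ given $E$.

*Making most coordinates constant.* For $G\subseteq V$ and $i\in V\setminus G$, define

$$K_G=\{x\in\operatorname{supp}\nu:\ \mathrm{dist}(x,c)\le r,\ x_j\ne c_j\text{ for all }j\in G\},$$

$$f_i=\frac{|K_{G\cup\{i\}}|}{|K_G|},\qquad p_i=\frac{\nu(K_{G\cup\{i\}})}{\nu(K_G)} .$$

Start from $G=\emptyset$. While some $i$ satisfies $0<f_i\le\min\{p_i,\delta\}^\alpha$, add it to $G$.

The product of the $f_i$ over these steps is at least $1/k$. Each step has $f_i\le1/\kappa$ and $p_i\ge f_i^{1/\alpha}$. So the final set satisfies

$$|G|\le\frac{\ln k}{\ln\kappa}\le10D,\qquad\nu(K_G)\ge\tfrac12k^{-1/\alpha}\ge\tfrac12H^{-10}.$$

At termination, $\min\{p_i,\delta\}^\alpha\le f_i$ for all $i\in V\setminus G$. Every string of $K_G$ is within distance $r$ of $c$, so

$$\sum_{i\in V\setminus G}\min\{p_i,\delta\}^\alpha\le\sum_{i\in V\setminus G}f_i\le r. \tag{2}$$

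Since $A\ge16$, the probability $p_i'=\nu(x_i\ne c_i\mid x_j\ne c_j\text{ for all }j\in G)$ satisfies $p_i'\le p_i+8kwH^{10}\le p_i+\theta_0/8$.

*Reading off the rates.* Define polynomials in $v\in\mathbb R^G$ by

$$F_0(v)=\mathbb E\Big[\mathbf 1_E\prod_{j\in G}(\mathbf 1\{Y_j\ne c_j\}-v_j)\Big],\qquad F_i(v)=\mathbb E\Big[\mathbf 1_E\,\mathbf 1\{Y_i\ne c_i\}\prod_{j\in G}(\mathbf 1\{Y_j\ne c_j\}-v_j)\Big].$$

Given $X$, the factors are independent, and $\mathbf 1\{Y_j\ne c_j\}-\eta_j$ has mean $(1-2\eta_j)\mathbf 1\{X_j\ne c_j\}$. Therefore

$$F_0(\eta_G)\ge\tfrac18w^2\mu^{10D}H^{-10}=N^{-O(D)},\qquad\frac{F_i(\eta_G)}{F_0(\eta_G)}=\eta_i+(1-2\eta_i)p_i' .$$

Form the empirical polynomials $\tilde F_0,\tilde F_i$ from $N^{O(D)}$ samples. At the point $\eta_G$ we then have $\tilde F_0>0$, and all the ratios are accurate within $\theta_0/8$.

The algorithm tries every $c\in\mathcal C$ and every $G\subseteq V$ with $|G|\le10D$. Let $\lambda$ range over a grid in $[0,1]$ with $O(1/\theta_0)$ points and spacing at most $\theta_0/8$. Use Fact D.2 to list all sign patterns of the polynomials $\tilde F_i-\lambda\tilde F_0$ on $\mathbb R^G$. This takes time $N^{O(D)}$.

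For each pattern, let $u_i$ be the largest $\lambda$ whose polynomial is nonnegative, or $0$ if there is none. Try all grid values for the coordinates in $G$. Finally, project each coordinate onto its interval in $\mathcal B$.

For the right $c$ and $G$, the pattern at $\eta_G$, and the right grid values, we obtain

$$|u_i-\eta_i|\le\min\{\delta,\ p_i+\theta_0/2\}\quad(i\in V\setminus G),\qquad|u_j-\eta_j|\le\theta_0\quad(j\in G).$$

An error above $\theta\ge\theta_0$ thus forces $\min\{p_i,\delta\}>\theta/2$. By (2), there are at most $2r\theta^{-\alpha}$ such errors in $V$. Exchange the roles of $U$ and $V$, and combine the two families of half-vectors in all possible ways. ∎

### B.4 Choosing among the candidates

Let $d=\lfloor10D\rfloor+1$ and $b=\lceil\kappa d\rceil$, so that $\binom bd\ge\kappa^d>k$. Write $\chi_S(y)=\prod_{i\in S}(-1)^{y_i}$. For a block $J$ of $b$ coordinates and admissible $u$, define a matrix indexed by the subsets of $J$ of size at most $d$:

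$$\Gamma_J(u)_{S,S'}=\frac{\mathbb E\,\chi_{S\triangle S'}(Y)}{\prod_{i\in S\triangle S'}(1-2u_i)} .$$

**Lemma B.6.** *If $u_i\le\eta_i$ throughout $J$, then $\Gamma_J(u)$ is positive semidefinite. If $u_i\ge\eta_i+\theta$ throughout $J$, where $\theta>0$, then its least eigenvalue is at most $-(2\theta)^d$.*

*Proof.* Restrict all measures to $J$, and let $\sigma=T_u^{-1}P$. This signed measure has total mass $1$, and $\Gamma_J(u)$ is the matrix of the quadratic form $f\mapsto\sum_z\sigma(z)f(z)^2$ in the basis $\chi_S$. In the first case $\sigma$ is a noisy version of $\pi$, hence a probability distribution.

In the second case $\pi=T_v\sigma$, where

$$\lambda_i\triangleq1-2v_i=\frac{1-2u_i}{1-2\eta_i}\in(0,1-2\theta].$$

Since $\binom bd>k$, there is a function $f=\sum_{|S|=d}f_S\chi_S$ with $\sum_Sf_S^2=1$ that vanishes on the support of $\pi$.

If $Z'\sim T_vz$, the variables $\chi_{\{i\}}(Z')-\lambda_i\chi_{\{i\}}(z)$ are independent and centred, with variances $1-\lambda_i^2$. Expanding $f(Z')$ in them gives

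$$\mathbb Ef(Z')^2=\sum_{|R|\le d}h_R(z)^2,\qquad h_R=\prod_{i\in R}\sqrt{1-\lambda_i^2}\ \sum_{S\supseteq R}f_S\Big(\prod_{i\in S\setminus R}\lambda_i\Big)\chi_{S\setminus R}.$$

The squared coefficients of all the $h_R$ sum to $1$. The functions $h_R$ with $|R|=d$ are constants, and their squares sum to at least $(2\theta)^d$. Hence

$$0=\mathbb E_\pi f^2=\sum_R\sum_z\sigma(z)h_R(z)^2\ge(2\theta)^d+\min\{0,\lambda_{\min}(\Gamma_J(u))\}.\qquad∎$$

**Lemma B.7.** *Given $N^{O(D)}$ candidates in $\mathcal B$, one of them good, we can select in time $N^{O(D)}$ a candidate $\hat\eta$ with*

$$\sum_i|\hat\eta_i-\eta_i|^{1/2}=o(\sqrt\epsilon). \tag{3}$$

*In particular, $\|\hat\eta-\eta\|_1=o(\epsilon)$.*

*Proof.* Consider every scale $\theta=2^j\theta_0\le\delta$ with $j\ge0$, and every ordered pair $(u,u')$ of candidates. Put $s=\lfloor4r\theta^{-\alpha}\rfloor$.

If $u_i'-u_i>4\theta$ on at least $(2s+1)b$ coordinates, we compare the pair as follows. Form $2s+1$ disjoint blocks $J$ from these coordinates. For each block, estimate the least eigenvalue of $\Gamma_J((u+u')/2)$ within $(2\theta)^d/4$. Entrywise estimation does this in time $N^{O(D)}$. If most of the estimates exceed $-(2\theta)^d/2$, mark $u$. Otherwise mark $u'$.

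A good candidate is never marked. Indeed, on most blocks all its errors are at most $\theta$. If it plays the role of $u'$, the midpoint is below $\eta$ on those blocks. If it plays the role of $u$, the midpoint is at least $\eta+\theta$ there. In both cases, Lemma B.6 shows that the other candidate is marked.

Return any unmarked $\hat\eta$. It was never compared with the good candidate. So at every scale,

$$\#\{i:|\hat\eta_i-\eta_i|>5\theta\}\le s+2(2s+1)b=O(rb\,\theta^{-\alpha}).$$

All errors are at most $\delta$. Grouping them into the intervals $(5\theta,10\theta]$ gives

$$\sum_i|\hat\eta_i-\eta_i|^{1/2}\le n\sqrt{5\theta_0}+O(rb)\sum_\theta\theta^{1/2-\alpha}=O(1/N)+O(rb\kappa\sqrt\delta).$$

Here $1/N\le\sqrt{\epsilon/N}$. Also $rb\kappa=O(\Lambda D\kappa^2)=o(\ln^3N)\,\rho^{1/5}=o(\sqrt\rho)$, because $\rho\ge(\ln N)^{10}$. Since $\rho\delta=\epsilon$, this proves (3). ∎

### B.5 Estimating the weights

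**The deconvolved measure.** Let $\tau=T_{\hat\eta}^{-1}P$ and $\xi_i=(\eta_i-\hat\eta_i)/(1-2\hat\eta_i)$. The signed measure $\tau$ is obtained from $\pi$ by flipping each set $B\subseteq[n]$ with weight

$$\omega_B=\prod_{i\in B}\xi_i\prod_{i\notin B}(1-\xi_i).$$

By (3), $\sum_B|\omega_B|\le2$ and $\sum_B|\omega_B|^{1/2}\le\exp(2\sum_i|\xi_i|^{1/2})\le2$. Consequently

$$\|\tau-\pi\|_1\le\prod_i(1+2|\xi_i|)-1=o(\epsilon),\qquad\sum_z|\tau(z)|^{1/2}\le2k. \tag{4}$$

Put $j_0=\lceil3\Lambda/\ln(\mu/\delta)\rceil$, which is $O(D)$ and at most $\Lambda$. If $|B|>j_0$, then $|\omega_B|\le2w^3$. Hence $\sum_{|B|>j_0}|\omega_B|\le2\sqrt{2w^3}\le w$. Let $\Omega$ be the set of strings within distance $j_0$ of a heavy string. Then

$$\sum_{z\notin\Omega}|\tau(z)|\le3kw. \tag{5}$$

**Filtering.** Fix $x\in L$, and write $\Delta(z)=\{i:z_i\ne x_i\}$. Define

$$\varphi_x(z)=\Pr_{Y\sim T_{\hat\eta}z}\big(\mathrm{dist}(\hat c_{[n]}(Y),x)\le r\big),\qquad\sigma_x(z)=\tau(z)\varphi_x(z).$$

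Lemma B.4 applies with $U=[n]$ to every $z\in\Omega$. So $\varphi_x(x)\ge1-w$ if $x$ is heavy, and $\varphi_x(z)\le w$ if $z\in\Omega$ and $|\Delta(z)|>2r$. For $S\subseteq[n]$, let

$$M_S=\sum_{z:\,S\subseteq\Delta(z)}\sigma_x(z),\qquad M_S^\circ=\sum_{z:\,S\subseteq\Delta(z),\ |\Delta(z)|\le2r}\sigma_x(z).$$

By (5), $|M_S-M_S^\circ|\le\gamma\triangleq5kw$.

We can estimate $M_S$ from samples. Given $Y$, form $Y'$ by replacing each $Y_i$, $i\in S$, with a fresh copy of $1-x_i$ flipped with probability $\hat\eta_i$. Consider

$$\prod_{i\in S}\frac{\mathbf 1\{Y_i\ne x_i\}-\hat\eta_i}{1-2\hat\eta_i}\ \cdot\ \mathbf 1\{\mathrm{dist}(\hat c_{[n]}(Y'),x)\le r\}. \tag{6}$$

If $Y\sim T_{\hat\eta}z$, the product and the indicator are independent. The product has mean $\mathbf 1\{S\subseteq\Delta(z)\}$, and when $S\subseteq\Delta(z)$ the indicator has mean $\varphi_x(z)$. Since $P=\sum_z\tau(z)\,T_{\hat\eta}z$, the mean of (6) under $P$ is $M_S$. Its absolute value is at most $\mu^{-|S|}$, which is $H^{O(1)}$ for $|S|\le2r$.

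**Thresholding.** Let $\mathcal S$ consist of all subsets of the sets $\Delta(z)$, where $z$ is within distance $j_0$ of $L$ and $|\Delta(z)|\le2r$. Then $|\mathcal S|\le|L|(n+1)^{j_0}2^{2r}=N^{O(D)}$. By (5), $|M_S^\circ|\le\gamma$ for $S\notin\mathcal S$.

For $S\in\mathcal S$, estimate $M_S$ within $\gamma$. Let $\bar M_S$ be this estimate if its absolute value is at least $4\gamma$. In all other cases, including $S\notin\mathcal S$, set $\bar M_S=0$.

A retained estimate is within $2\gamma$ of $M_S^\circ$, and then $|M_S^\circ|\ge2\gamma$. In every other case, $|M_S^\circ|\le6\gamma$. Hence, for all $S$,

$$|\bar M_S-M_S^\circ|\le\min\{6\gamma,|M_S^\circ|\}\le\sqrt{6\gamma\,|M_S^\circ|}. \tag{7}$$

**Inclusion–exclusion.** Take the polynomial $g$ of Fact D.3 with $R=2r$ and error $H^{-2}$, and let $\ell$ be its degree. Write $g(j)=\sum_{i\le\ell}g_i\binom ji$. The coefficient $g_i$ is the $i$th finite difference of $g$ at $0$, so $|g_i|\le2^{i+1}$. Our estimate is

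$$\tilde\tau(x)=\sum_{|S|\le\ell}g_{|S|}\bar M_S .$$

With $M_S^\circ$ in place of $\bar M_S$, this sum equals $\sum_{|\Delta(z)|\le2r}\sigma_x(z)g(|\Delta(z)|)$, which is within $2H^{-2}$ of $\sigma_x(x)$. By (7), the subadditivity of the square root, and (4),

$$|\tilde\tau(x)-\sigma_x(x)|\le2H^{-2}+2kW\sqrt{6\gamma},\qquad W\triangleq\sum_{i\le\ell}|g_i|\binom{2r}i .$$

We now fix $A$. In this paragraph, hidden constants depend only on $\mu$. We have $r=O(A\ln H)$ and $\ell=O(\sqrt A\ln H)$, so

$$W\le2(2A)^\ell(1+1/A)^{2r}=H^{O(\sqrt A\ln A)}.$$

On the other hand, $2k\sqrt{6\gamma}\le H^{O(1)-A/2}$. A sufficiently large $A=A(\mu)$ therefore gives

$$|\tilde\tau(x)-\sigma_x(x)|\le3H^{-2}\qquad\text{for all }x\in L. \tag{8}$$

**The output.** Since $\sigma_x(x)=\tau(x)\varphi_x(x)$, we have

$$\sum_{x\in L}|\sigma_x(x)-\pi(x)|\le\|\tau-\pi\|_1+(k+1)w=o(\epsilon).$$

Also $kH^{-2}\le\epsilon/N$. By (8), $\tilde\tau$ and $\pi$ thus differ by $o(\epsilon)$ in $\ell_1$ on every set of at most $k$ strings of $L$.

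Choose $K\subseteq L$ with $|K|\le k$ to maximize $\sum_{x\in K}\tilde\tau(x)$. Then $\tilde\tau\ge0$ on $K$. Comparing $K$ with the set of heavy strings shows that $\pi(K)\ge1-o(\epsilon)$. So the restriction of $\tilde\tau$ to $K$ is within $o(\epsilon)$ of $\pi$ in $\ell_1$, and so is its normalization $\hat\pi$.

The total time is $N^{O(D)}$, and the failure probability is $0.01+o(1)$. Taking $N_0(\mu)$ large completes the proof. ∎

## C Proofs of Theorems 2.3 and 2.1

### C.1 The construction

Take $a=0$, and note that $5\epsilon\le m\delta\le6\epsilon\le1/2$. The *null instance* has all its mass on the zero string and all rates equal to $\delta$. Its samples have law $P_0=\mathrm{Bern}(\delta)^n$.

Identify strings in $\{0,1\}^m$ with subsets of $[m]$. Let $\nu$ be the signed measure with moments

$$\sum_{z\supseteq R}\nu(z)=\begin{cases}\delta^{|R|}&|R|\le t,\\0&|R|>t.\end{cases}$$

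By Möbius inversion, $\nu(z)=0$ for $|z|>t$, and otherwise

$$\nu(z)=\delta^{|z|}\sum_{j=0}^{t-|z|}\binom{m-|z|}j(-\delta)^j .$$

The terms alternate in sign and decrease in absolute value. Therefore

$$0\le\nu(z)\le\delta^{|z|},\qquad\nu(\emptyset)\le1-m\delta+\tfrac12(m\delta)^2<1-2\epsilon. \tag{9}$$

So $\nu$ is a probability distribution with at most $(m+1)^t\le k$ atoms. Its marginals on any $t$ coordinates agree with those of $\mathrm{Bern}(\delta)^m$.

For $S\subseteq[n]$ of size $m$, the *alternative instance* has $X_S\sim\nu$ and $X_i=0$ outside $S$. Its rates are $0$ on $S$ and $\delta$ elsewhere. Call its sample law $P_S$. Both instances satisfy (1). By (9), no output is within $\epsilon$ of both populations.

### C.2 Proof of Theorem 2.3

**(a)** The moments of $\nu$ and $\mathrm{Bern}(\delta)^m$ differ only for $|R|>t$, where they differ by $\delta^{|R|}$. Möbius inversion gives

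$$\|P_S-P_0\|_1\le\sum_{|R|>t}(2\delta)^{|R|}\le\sum_{j>t}\frac{(2m\delta)^j}{j!}\le(12\epsilon)^{t+1}.$$

A recovery algorithm distinguishes the two laws with advantage $1/3$. Subadditivity of total variation over independent samples gives the bound.

**(b)** Let $\{\phi_R\}$ be the orthonormal product basis of $L^2(P_0)$. The function $P_S/P_0-1$ has nonzero coefficients only at sets $R\subseteq S$ with $|R|>t$. By (9), $0\le P_S/P_0\le(1-\delta)^{-m}\le2$, so this function has norm at most $1$. For a query $f$, Cauchy–Schwarz gives

$$(\mathbb E_{P_S}f-\mathbb E_{P_0}f)^2\le\sum_{R\subseteq S,\ |R|>t}\langle f,\phi_R\rangle^2 .$$

If $S$ is uniformly random, then $\Pr(R\subseteq S)\le(m/n)^{|R|}$. By Parseval's identity, the right side has mean at most $(m/n)^{t+1}$. Thus $\mathbb E_{P_0}f$ is a valid answer under $P_S$, except with probability $(m/n)^{t+1}/\zeta^2$.

Let the oracle answer $\mathbb E_{P_0}f$ whenever that answer is valid. Fix the algorithm's random choices and follow its run on the null instance. Its run on $P_S$ is identical, except with probability $q(m/n)^{t+1}/\zeta^2$ over $S$. An identical run cannot succeed on both instances. Success with probability $2/3$ on each therefore requires $q(m/n)^{t+1}/\zeta^2\ge1/3$.

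**(c)** If $2^m\le k$, replace $\nu$ by $\mathrm{Bern}(\delta)^m$. Then $P_S=P_0$, while the populations are at distance $1-(1-\delta)^m>2\epsilon$. ∎

Noiseless coordinates are not essential here. Passing the samples through $T_a$ transfers all three bounds to any $a$ with $0\le a_i\le(1-\mu)/2-\delta$.

### C.3 Proof of Theorem 2.1

Here $N=n^{\Theta(1)}$, so Theorem 2.2 gives the upper bounds.

If $(\ln N)^{10}\le\rho\le n^{o(1)}$, then Theorem 2.3 applies for large $n$, with $n/m\ge\sqrt n$ and $t=\Theta(\log n/\log\rho)$. Part (b) gives SQ cost $n^{\Omega(\log n/\log\rho)}$. Part (a) gives the same bound on the sample size when $\epsilon\le n^{-\Omega(1)}$.

These bounds are superpolynomial. Increasing $\delta$ only enlarges the set of instances, so smaller values of $\rho$ do not admit polynomial complexity either. ∎

## D Technical results

**Fact D.1 (De et al., 2016, Theorem 1.1).** *There is $C_0=C_0(\mu)$ with the following property. Let $u$ be known and admissible, and let $\sigma$ be a distribution with at most $s$ atoms on at most $n$ bits. From samples of $T_u\sigma$, any value $\sigma(z)$ can be estimated within $\gamma$, with probability $0.9$, in time $O((ns/\gamma)^{C_0})$.*

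The theorem is stated there for the common rate $(1-\mu)/2$. Known unequal rates reduce to that case by adding independent flips.

**Fact D.2 (Basu et al., 2006, Theorem 13.22).** *Given $s$ rational polynomials of degree at most $d\ge2$ in $v$ variables, all their sign patterns on $\mathbb R^v$ can be listed in time $s^{v+1}d^{O(v)}$ times a polynomial in the bit size of the coefficients.*

**Fact D.3 (Buhrman et al., 1999).** *For every integer $R\ge1$ and $0<\gamma\le1/3$, there is a real polynomial $g$ of degree at most $\min\{R,\,O(\sqrt{R\ln(1/\gamma)})\}$ such that $|g(0)-1|\le\gamma$ and $|g(j)|\le\gamma$ for $j=1,\dots,R$. The hidden constant is absolute.*

This is the symmetrized polynomial form of their small-error bound for the OR function. Such a polynomial can be found by linear programming.
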